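\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}

\begin{document}

\title[]{Markov Equilibria Force Two-Way Feed-Back}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove a converse to the Gibbs sampler interpretation of chain graphs. Let discrete variables be updated asynchronously, at arbitrary rates that depend on their neighbors in a graph. Suppose that the equilibrium is Markov with respect to the graph and regular, as are all Ising models with non-zero couplings and almost all Markov distributions. Then, the update of each node preserves the equilibrium by itself, unless two other nodes dominate its neighbors. So, on almost every graph, the intervention formula of Lauritzen and Richardson holds for every such dynamics, and no feed-back loop has a one-way edge. We find all the exceptions among graphs without cycles shorter than five and, for binary variables, among Bravais lattices. The latter result proves a conjecture of Godr\`eche and Bray for these lattices. Finally, we use these results to delimit the causal interpretation of Pe\~na's UDAGs.
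\end{abstract}

\maketitle

\section{INTRODUCTION}

The undirected edges of Lauritzen-Wermuth-Frydenberg chain graphs (LWF CGs) owe their causal meaning to \citet{LR}. These authors read each chain component as the equilibrium of a Gibbs sampler or a similar process, and they deduce that intervening on part of the component amounts to conditioning on it. \citet{Pena} extended LWF CGs to UDAGs, which may have semi-directed cycles. He argued that the same reading should approximately hold for UDAGs under an additive noise assumption, and he left its improvement open. Two questions lie behind this problem. Can a feed-back loop with a one-way edge have an equilibrium that is Markov with respect to the graph? And, since nature need not run a Gibbs sampler, is the intervention formula correct for the other dynamics that have the same equilibrium?

We address both questions with one theorem. We allow any dynamics that updates finite-valued variables asynchronously, at rates that depend on their neighbors. We assume that its equilibrium is Markov and satisfies a non-degeneracy condition. We show that the update of a node $v$ must then preserve the equilibrium by itself, unless there are two other nodes such that every neighbor of $v$ is equal or adjacent to one of them. Almost every graph has no such triple of nodes. On these graphs, the answer to the first question is no and the answer to the second is yes. So, what is usually an assumption about an unobserved process becomes a consequence of its locality and of the observed distribution. There are true exceptions, and we determine them in two large classes of graphs. One exception is the plain semi-directed cycle, for which we construct an exact one-way dynamics.

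The direction from the dynamics to the equilibrium is classical: A reversible local dynamics has a Markov equilibrium, and partial balance is what equates freezing with conditioning \citep[Chapter 9]{Kelly}. In his discussion of \citet{LR}, \citet{Green} remarks that their examples point to reversibility but fall short of a full analysis. Later causal models of equilibria also rest on the Gibbs sampler \citep{SM,Teh}. \citet{Ogburn} study by simulation when a local process is approximated by a chain graph, and \citet{Boege} characterize the independences that follow from the sparsity of a diffusion alone.

The closest work in the converse direction comes from statistical physics. \citet{Kunsch} constructed irreversible spin systems with Gibbs equilibria. \citet{GB} and \citet{Godreche} solved the stationarity equations of the homogeneous Ising model for translation invariant rates on several lattices. They found one-way dynamics on the chain and on the square and triangular lattices, but only reversible dynamics on the cubic lattice. \citeauthor{GB} also excluded one-way rates of exponential form on lattices with eight or more neighbors per site, and they conjectured that no other rates work either. We prove this for every Bravais lattice in every dimension, without assuming translation invariance. To our knowledge, no converse was known for general graphs. Our main algebraic step resembles the proofs that latent class models are identifiable \citep{Kruskal,AMR}.

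Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:rigidity} proves the main theorem and an approximate version of it. Sections \ref{sec:cycles} and \ref{sec:lattices} find the exceptions among graphs without short cycles and among lattices. Section \ref{sec:causal} draws the consequences for UDAGs and LWF CGs. Section \ref{sec:discussion} discusses the assumptions and what remains open.

\section{PRELIMINARIES}\label{sec:preliminaries}

Except in Section \ref{sec:lattices}, $V$ is a finite set of variables with $q \geq 2$ values each, and all distributions are strictly positive. Given a configuration $x$, we write $x_S$ for its restriction to $S \subseteq V$, $x_{-S}$ for its restriction to $V \setminus S$, and $x^{v,c}$ for the result of setting the variable $v$ to $c$. We write $v$ for $\{v\}$.

Let $H$ be an undirected graph (UG) over $V$. The set of neighbors of $v$ is $N(v)$, and $N[v] = N(v) \cup v$. The subgraph induced by $W$ is $H_W$. When we say that $H$ is a path, we mean one with at least two nodes. A distribution $p$ is Markov with respect to $H$ if and only if it is proportional to a product of positive potentials $\varphi_K(x_K)$ over the cliques $K$ of $H$ \citep[Theorem 3.9]{Lauritzen}. A function $h$ is \emph{centered at} $v$ if $\sum_c p(c | x_{-v}) h(x^{v,c}) = 0$ for all $x$.

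A \emph{local dynamics} on $H$ is a continuous time Markov chain in which each variable $v$ jumps to the value $c$ at a rate $r_v(c|x) > 0$ that depends on $x$ only through $x_{N[v]}$. Its generator is $L = \sum_v L_v$, where
\[
L_v f(x) = \sum_c r_v(c|x) \big[ f(x^{v,c}) - f(x) \big].
\]
The rate for $c = x_v$ plays no role. We say that $v$ \emph{reads} $u$ if the other rates of $v$ depend on $x_u$. This definition covers the discrete time samplers that draw the node to update independently at each step: Such a sampler has the same equilibrium as the dynamics whose rates are its transition probabilities. The Gibbs sampler for $p$ corresponds to $r_v(c|x) = p(c|x_{-v})$.

A local dynamics has a unique stationary distribution $\pi$, called its equilibrium. An intervention fixes the variables in a set $S$ at $x_S$ and leaves the rates of the others unchanged. We denote the resulting equilibrium by $\pi(x_{-S} \| x_S)$.

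Given a distribution $p$, the \emph{imbalance} of the node $v$ is the function
\[
g_v(x) = \sum_c \Big[ \frac{p(x^{v,c})}{p(x)} \, r_v(x_v | x^{v,c}) - r_v(c|x) \Big].
\]
We call $v$ \emph{balanced} if $g_v = 0$. For $q=2$, this is detailed balance. The next lemma is standard.

\begin{lemma}\label{lem:balance}
Consider a local dynamics on $H$, and a distribution $p$ that is Markov with respect to $H$.
\begin{itemize}
\item[(i)] The function $g_v$ depends only on $x_{N[v]}$, it is centered at $v$, and $E_p[L_v f] = E_p[f g_v]$ for all $f$.
\item[(ii)] The equilibrium is $p$ if and only if $\sum_v g_v = 0$.
\item[(iii)] If all the nodes outside $S$ are balanced, then $\pi(x_{-S} \| x_S) = p(x_{-S} | x_S)$ for all $x$. The converse holds when only one node is outside $S$.
\end{itemize}
\end{lemma}

\begin{proof}
The ratio $p(x^{v,c})/p(x)$ depends only on $c$ and $x_{N[v]}$. Collecting the coefficient of $f(x)$ in $E_p[L_v f]$ gives $p(x) g_v(x)$. If $f$ does not depend on $x_v$ then $L_v f = 0$, and thus $g_v$ is centered. This proves (i). Now, apply (i) to the functions $f$ that vanish unless the variables in $S$ take the values $x_S$. It follows that $p(\cdot | x_S)$ is stationary for $\sum_{v \notin S} L_v$ if and only if $\sum_{v \notin S} g_v$ vanishes on the configurations that extend $x_S$. This proves (ii) and (iii).
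\end{proof}

\section{RIGIDITY}\label{sec:rigidity}

By Lemma \ref{lem:balance}, we need to know when $\sum_v g_v = 0$ forces every term to vanish. Some non-degeneracy is needed, because $p$ may not use the edges of $H$ at all. We call a function of $x_{N[v]}$ \emph{thin at} $v$ if it is a finite sum $\sum_j h_j(x_v, x_{F_j})$, where $F_j \subseteq N(v)$ and
\[
F_j \cup F_k \neq N(v) \quad \text{for all $j$ and $k$, equal or not.}
\]
We call $p$ \emph{regular} if it is Markov with respect to $H$, and no non-zero function is both thin and centered at the same node. The following lemma is the key step of the paper.

\begin{lemma}\label{lem:regular}
Let $H$ be any UG.
\begin{itemize}
\item[(i)] If $p(x) \propto \prod_{u - v} \psi_{uv}(x_u, x_v)$, where the product runs over the edges of $H$ and every $\psi_{uv}$ is an invertible positive matrix, then $p$ is regular.
\item[(ii)] All clique potentials outside the zero set of a non-zero polynomial, and thus Lebesgue almost all of them, give a regular distribution.
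\end{itemize}
\end{lemma}

\begin{proof}
To prove (i), fix $v$ and index the rows of each matrix $\psi_{vu}$ by the values of $v$. These rows are a basis of the functions of $x_u$. Therefore, the products
\[
e_\gamma = \prod_{u \in N(v)} \psi_{vu}(\gamma_u, x_u)
\]
are a basis of the functions of $x_{N(v)}$, where $\gamma$ ranges over all the assignments of a value of $v$ to each neighbor. Write $e_c$ when $\gamma$ is constant with value $c$. Note that $p(c | x_{-v}) = e_c / \sum_{c'} e_{c'}$. So, if $h$ is centered at $v$, then
\begin{equation}\label{eq:centered}
\sum_c e_c \, h(c, \cdot) = 0.
\end{equation}

Assume that $h = \sum_j h_j(x_v, x_{F_j})$ is also thin at $v$. The function $e_c \, h_j(c, \cdot)$ is a function of $x_{F_j}$ multiplied by $\prod_{u \in N(v) \setminus F_j} \psi_{vu}(c, x_u)$. Then, it is a combination of those $e_\gamma$ with $\gamma_u = c$ for all $u \notin F_j$. Suppose that some $e_\gamma$ occurs both in $e_c \, h_j(c, \cdot)$ and in $e_{c'} \, h_k(c', \cdot)$. There is a neighbor $u \notin F_j \cup F_k$, and thus $c = \gamma_u = c'$. Consequently, different terms of (\ref{eq:centered}) involve disjoint sets of basis elements. So, each term is zero. Since $e_c$ is positive, $h=0$.

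To prove (ii), fix $v$ and a family of sets $F_j$ as in the definition of thin. There are finitely many choices. The corresponding sums $h$ form a linear space that does not depend on $p$. Consider the linear map
\[
h \mapsto \sum_{x_v} h \prod_{K \ni v} \varphi_K
\]
on this space. Its kernel consists of the centered functions, and its matrix is polynomial in the values of the potentials. By (i), the map is injective for some potentials, e.g. those obtained from $\psi_{uv}(x_u,x_v) = 1 + 1[x_u = x_v]$ by assigning each edge to a clique. Then, some minor that certifies injectivity is a non-zero polynomial. Take the product of these minors over all the choices.
\end{proof}

For binary variables, the condition in (i) just says that no edge has odds ratio one. If $H$ has no triangles, this holds for every binary distribution that is Markov with respect to $H$ but not with respect to a proper subgraph.

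\begin{lemma}\label{lem:reads}
Let $p$ be regular, and let $u \in N(v)$. If $g_v$ does not depend on $x_u$, then $v$ is balanced. If $v$ is balanced, then it reads $u$.
\end{lemma}

\begin{proof}
A function of $x_{N[v]}$ that does not depend on $x_u$ is thin at $v$, which gives the first claim. If $v$ is balanced and does not read $u$, then $p(c | x_{-v})$ does not depend on $x_u$, by Lemma \ref{lem:balance}(iii). Then, $1[x_v = c] - p(c | x_{-v})$ is non-zero, centered and thin, which is a contradiction.
\end{proof}

We say that two nodes $u$ and $w$, equal or not, \emph{cover} $v$ if they are different from $v$ and $N(v) \subseteq N[u] \cup N[w]$. A \emph{trap} is a non-empty connected set of nodes $U$ such that every node in $U$ is covered by two nodes in $U$. We say that $H$ is \emph{rigid} if all the nodes are balanced whenever a local dynamics on $H$ has a regular equilibrium. We can now state our main result.

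\begin{theorem}\label{the:main}
If a local dynamics on $H$ has a regular equilibrium $p$, then every connected component $U$ of the set of unbalanced nodes is a trap, and $\sum_{v \in U} g_v = 0$. In particular, every UG without traps is rigid.
\end{theorem}

\begin{proof}
Let $W$ be the set of unbalanced nodes. By Lemma \ref{lem:balance},
\[
\sum_{v \in U} g_v = - \sum_{v \in W \setminus U} g_v.
\]
The right-hand side does not depend on $x_U$, because no node in $W \setminus U$ has a neighbor in $U$. So, the left-hand side equals its conditional expectation given $x_{-U}$. This expectation is zero, because each $g_v$ is centered at $v$.

Now, take $v \in U$. We have shown that $g_v = - \sum_{u \in U \setminus v} g_u$. Fix the variables outside $N[v]$ arbitrarily. This does not alter $g_v$, and it turns each $g_u$ into a function of $x_v$ and $x_{F_u}$ with $F_u = N(v) \cap N[u]$. If no two nodes in $U$ cover $v$, then $g_v$ is thin at $v$. Since it is also centered, it is zero. This contradicts $v \in W$.
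\end{proof}

\begin{corollary}\label{cor:almost}
If $|N(v) \cap N[u]| < |N(v)|/2$ for all $u \neq v$, then $H$ is rigid. Moreover, the fraction of UGs over $n \geq 3$ nodes that are not rigid is at most $n^3 (7/8)^{n-3}$.
\end{corollary}

\begin{proof}
Under the first condition, no node is covered. For the second claim, draw $H$ uniformly at random and fix $v$ and $u, w \neq v$. Each remaining node is adjacent to $v$ but to neither $u$ nor $w$ with probability at least $1/8$, independently of the others. Add up over the triples.
\end{proof}

For instance, the first condition holds for the periodic grids of dimension three or more, and for every graph with minimum degree at least three and no cycles shorter than five.

Traps can be found in polynomial time. Start with $W = V$, and repeatedly remove from $W$ a node that is not covered by two nodes of its own connected component of $H_W$. Here, covering always refers to the neighborhoods in $H$. No node of a trap is ever removed, and the components that survive are traps. So, the final set $W$ is the union of all the traps.

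The argument also applies to one node at a time without regularity. Assume that the equilibrium $p$ is Markov with respect to $H$. Let $T_1, \ldots, T_m$ be disjoint subsets of $N(v)$ such that, for every value of the remaining variables, $p(x_v | x_{-v}) \propto \prod_j \psi_j(x_v, x_{T_j})$ where each $\psi_j$ has linearly independent rows. If for all $u, w \neq v$ some $T_j$ is disjoint from $N[u] \cup N[w]$, then $v$ is balanced. To see it, fix the remaining variables in $g_v = -\sum_{u \neq v} g_u$, treat each $T_j$ as a single variable, complete the rows of $\psi_j$ to a basis, and repeat the proof of Lemma \ref{lem:regular}(i). This version allows variables with different numbers of values, and edges that carry no interaction.

\subsection{STABILITY}

An equilibrium is seldom exactly Markov. The next theorem shows that it suffices for it to be nearly so around the node of interest. The constant does not depend on the size of the graph.

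\begin{theorem}\label{the:stable}
Let $p$ be regular, let $v$ be a node that no two nodes cover, and let $B$ be the set of nodes at distance at most three from $v$. There is a constant $M$, determined by $H_B$ and the potentials of the cliques that meet $N[v]$, with the following property. For every local dynamics with rates in $[\epsilon, 1]$ and equilibrium $\pi$, and every $x$,
\[
\sum_{c} \big| \pi(c \| x_{-v}) - p(c | x_{-v}) \big| \leq \frac{M}{\epsilon} \sum_{z_B} \big| \pi(z_B) - p(z_B) \big|.
\]
\end{theorem}

\begin{proof}
Let $D = N[v]$. Among the functions of $z_D$, consider the subspace of those centered at $v$, and the subspace spanned by the functions of $(z_v, z_{N(v) \cap N[u]})$ with $u \neq v$. By regularity, these subspaces meet only in zero. Then, there is a linear functional $h \mapsto \sum_{z_D} \alpha(z_D) h(z_D)$ that equals $h(x_D)$ on the first subspace and vanishes on the second. Let $f(z) = \alpha(z_D) / p(z_D | z_{-D})$, and take the imbalances with respect to $p$. Then,
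\[
E_p[f g_u] = \sum_{z_{-D}} p(z_{-D}) \sum_{z_D} \alpha(z_D) g_u(z),
\]
which is $g_v(x)$ for $u = v$ and zero otherwise. Therefore,
\[
g_v(x) = E_p[Lf] = E_p[Lf] - E_\pi[Lf].
\]
The function $f$ involves only nodes at distance at most two from $v$. So, $Lf$ depends only on $z_B$, and $|Lf| \leq 2 q |B| \max |f|$. Let $M$ be the largest value of $2 |B| \max |f|$ over the choices of $x_D$. Then, $|g_v| \leq q M \sum_{z_B} |\pi(z_B) - p(z_B)|$.

Finally, let $Q$ be the rate matrix of $v$ when the other variables are fixed at $x_{-v}$, and let $\nu$ be the row vector $p(\cdot | x_{-v}) - \pi(\cdot \| x_{-v})$. Then, $(\nu Q)(c) = p(c | x_{-v}) g_v(x^{v,c})$. Lowering all the rates in $Q$ by $\epsilon$ gives a rate matrix $Q'$, and $\nu e^{tQ} = e^{-q \epsilon t} \nu e^{tQ'}$ because the entries of $\nu$ add up to zero. Hence, $\| \nu e^{tQ} \|_1 \leq e^{-q \epsilon t} \| \nu \|_1$. Letting $t$ tend to zero gives $q \epsilon \| \nu \|_1 \leq \| \nu Q \|_1 \leq \max |g_v|$.
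\end{proof}

If $v$ fails to read one of its neighbors, then the left-hand side in the theorem is, for some $x$, at least a positive number that depends only on $p(x_v | x_{-v})$. So, such a dynamics cannot even approach $p$, unless the ratio between its fastest and slowest rates diverges.

\section{PATHS AND CYCLES}\label{sec:cycles}

Paths and cycles are traps, and we now show that they do support one-way dynamics. The construction extends the rates known for the homogeneous Ising chain \citep{GB} to arbitrary potentials.

\begin{theorem}\label{the:cycle}
Let $V = \{1, \ldots, n\}$ with $n \geq 2$ and indices modulo $n$, and let $p(x) \propto \prod_i \psi_i(x_{i-1}, x_i)$ for any positive matrices $\psi_i$. Let $M_i = \psi_{i+1} \psi_{i+2} \cdots \psi_{i+n}$. Then, $p$ is the equilibrium of the dynamics
\[
r_i(c | x) = \frac{\psi_i(x_{i-1}, c) \, M_i(c, x_i)}{\psi_i(x_{i-1}, x_i)},
\]
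in which each node reads no other node than its predecessor.
\end{theorem}

\begin{proof}
Let $\Theta_i(x) = (\psi_i M_i)(x_{i-1}, x_i) / \psi_i(x_{i-1}, x_i)$. Then, $\sum_c r_i(c|x) = \Theta_i(x)$. Moreover,
\[
\sum_c \frac{p(x^{i,c})}{p(x)} \, r_i(x_i | x^{i,c}) = \sum_c \frac{M_i(x_i, c) \, \psi_{i+1}(c, x_{i+1})}{\psi_{i+1}(x_i, x_{i+1})} = \Theta_{i+1}(x),
\]
because $M_i \psi_{i+1} = \psi_{i+1} M_{i+1}$. So, $g_i = \Theta_{i+1} - \Theta_i$, and these functions add up to zero.
\end{proof}

The theorem covers all the Markov distributions on a cycle of length at least four. It covers those on a path too, by taking $\psi_1$ constant. By Lemma \ref{lem:reads}, paths and cycles are not rigid. In the absence of short cycles, they are the only exceptions.

\begin{theorem}\label{the:girth}
A connected UG without cycles shorter than five is rigid if and only if it is neither a path nor a cycle.
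\end{theorem}

\begin{proof}
It remains to prove the if part. Assume to the contrary that a local dynamics has a regular equilibrium $p$ and some unbalanced nodes. Let $U$ be a connected component of them, which is a trap by Theorem \ref{the:main}. Since there are no short cycles, $|N(v) \cap N[u]| \leq 1$ for all $u \neq v$. So, the nodes in $U$ have at most two neighbors. Since $H$ is neither a path nor a cycle, some node $w \notin U$ has a neighbor $v_1 \in U$. Since $v_1$ is covered by nodes in $U$, the node $w$ has a second neighbor in $U$. Consequently, $U$ is a path $v_1 - \cdots - v_m$ whose two ends are adjacent to $w$, and $m \geq 4$.

In the identity $\sum_j g_{v_j} = 0$, only the first and last terms involve $x_w$. Write $g_{v_1}^y$ and $g_{v_m}^y$ for these terms when $x_w = y$. For any two values $y$ and $y'$,
\[
g_{v_1}^{y} - g_{v_1}^{y'} = g_{v_m}^{y'} - g_{v_m}^{y}.
\]
The two sides depend on disjoint sets of variables, because $m \geq 4$. So, they equal a constant $\delta$, and thus
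\[
g_{v_1}^{y} + g_{v_2} + \cdots + g_{v_{m-1}} + g_{v_m}^{y'} = \delta.
\]
Note that $p$ is a product of edge potentials, as $H$ has no triangles. Consider the distribution of $x_U$ that is proportional to the product of the potentials along the cycle, with $x_w = y$ in the edge $w - v_1$ and $x_w = y'$ in the edge $v_m - w$. Each term in the last equation is centered at its own node under this distribution. Taking expectations gives $\delta = 0$. Then, $g_{v_1}$ does not depend on $x_w$, and $v_1$ is balanced by Lemma \ref{lem:reads}. This is a contradiction.
\end{proof}

\section{LATTICES}\label{sec:lattices}

In this section, $V$ is a Bravais lattice, i.e. a non-zero discrete subgroup of $\mathbb{R}^d$, scaled so that its minimum distance is one. The graph $H$ joins the points at distance one, and $z$ is the number of neighbors of a point. The variables take the values 0 and 1. An \emph{Ising measure} is a probability measure $\mu$ under which the odds of $x_v = 1$ given all the other variables are
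\[
o_v(x) = \lambda_v \prod_{u \in N(v)} \theta_{vu}^{x_u},
\]
where $\lambda_v$ and $\theta_{vu} = \theta_{uv} \neq 1$ are arbitrary positive numbers. The rates of $v$ depend only on $x_{N[v]}$ as before, but they may now vanish. We call $\mu$ stationary if $\int Lf \, d\mu = 0$ for every $f$ that depends on finitely many variables. For bounded rates, this is the usual notion \citep[Chapter I]{Liggett}. The imbalances are defined as before, with the ratios of probabilities given by $o_v$.

Some lattices have covered nodes although $z \geq 8$, e.g. the body-centered cubic lattice. So, the next theorem needs a finer argument than Theorem \ref{the:main}.

\begin{theorem}\label{the:lattice}
Assume that the connected components of $H$ are not isomorphic to the chain, the square lattice or the triangular lattice. This holds, in particular, if $z \geq 8$. If an Ising measure is stationary for a local dynamics on $H$, then every node satisfies detailed balance.
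\end{theorem}

\begin{proof}
Let $\partial_a f(x) = f(x^{a,1}) - f(x^{a,0})$. We proceed in four steps.

(1.) We first replace the identity $\sum_u g_u = 0$ with
\begin{equation}\label{eq:local}
\sum_u \partial_a g_u = 0 \quad \text{for every node } a.
\end{equation}
Only the terms with $u \in N[a]$ can be non-zero. Let $\phi$ denote the sum, and let $f = (2x_a - 1) \phi / \mu(x_a | x_{-a})$. As in Lemma \ref{lem:balance}, $\int L_u f \, d\mu = \int f g_u \, d\mu$. Conditioning on $x_{-a}$ shows that this equals $\int \phi \, \partial_a g_u \, d\mu$. Adding up over $u$ gives $\int \phi^2 d\mu = 0$. Every configuration of finitely many variables has positive probability, and thus $\phi = 0$.

(2.) Next, we find the form of $g_v$. By (\ref{eq:local}), the sum of the $g_u$ with $N[u] \cap N[v] \neq \emptyset$ does not depend on $x_{N[v]}$. So, for each value of $x_v$, the function $g_v$ is a sum of functions of the variables in the sets $N(v) \cap N[w]$ with $w \neq v$. Since $g_v$ is centered, $g_v(0, \cdot) = - o_v \, g_v(1, \cdot)$. Hence, there are coefficients $c_T$ such that
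\[
g_v(1, \cdot) = \sum_{T \subseteq N(v)} c_T \prod_{u \in T} \theta_{vu}^{-x_u}, \qquad
g_v(0, \cdot) = - \lambda_v \sum_{T \subseteq N(v)} c_T \prod_{u \in N(v) \setminus T} \theta_{vu}^{x_u}.
\]
Both are expansions in a basis in which the products over the subsets of a set $F$ span the functions of $x_F$. So, if $c_T \neq 0$, then $T \subseteq N[w]$ and $N(v) \setminus T \subseteq N[w']$ for some $w, w' \neq v$.

The only closed unit ball that contains two opposite neighbors of $v$ is centered at $v$. Thus, $|N(v) \cap N[w]| \leq z/2$ for all $w \neq v$. Call the pair $\{v, w\}$ \emph{tight} if equality holds. This is symmetric in $v$ and $w$, because the reflection $y \mapsto v + w - y$ preserves the lattice. We conclude that, if $c_T \neq 0$, then both $T$ and $N(v) \setminus T$ are of the form $N(v) \cap N[w]$ with $\{v,w\}$ tight. Therefore,
\[
g_v = \sum_{w : \{v,w\} \text{ tight}} h_{vw}, \qquad
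h_{vw}(x) = \kappa_{vw}(x_v) \prod_{u \in N(v) \cap N[w]} \theta_{vu}^{(1 - 2x_v) x_u},
\]
for some numbers $\kappa_{vw}(0)$ and $\kappa_{vw}(1)$.

If $z=2$ or $z=4$, then the components of $H$ are chains or square lattices. If $z=6$ and the six shortest vectors are coplanar, then they form a regular hexagon and the components are triangular lattices. If $z=6$ and they are not coplanar, then the components are cubic lattices. These have no tight pairs, and thus $g_v=0$. So, assume from now on that $z \geq 8$.

(3.) We describe the geometry of a tight pair $\{v, w\}$. Let $\ell = |v - w|$. The set $R = N(v) \cap N(w)$ has at least $z/2 - 1 \geq 3$ points. It lies in a hyperplane orthogonal to $w - v$, on the sphere with center $(v+w)/2$ and squared diameter $4 - \ell^2$. It is invariant under the reflection above. Choose $a \in R$, its reflection $\bar a$, and a third point $b \in R$. Then,
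\[
|a - b|^2 + |\bar a - b|^2 = |a - \bar a|^2 = 4 - \ell^2.
\]
For every lattice vector $s$ of length one, tightness puts one of $v \pm s$ within distance one of $w$. So, $s$ is not orthogonal to $w - v$. It follows that $|a - b| > 1$ and $|\bar a - b| > 1$. Consequently,
\begin{equation}\label{eq:lengths}
\ell^2 < 2 < |a - \bar a|^2.
\end{equation}

(4.) Assume to the contrary that some $h_{vw}$ is non-zero. Choose one with $\ell$ minimal, and choose $a$, $\bar a$ and $b$ as above. Suppose that a non-zero $h_{v'w'}$ involves both $x_a$ and $x_{\bar a}$, and let $\ell' = |v' - w'| \geq \ell$. The nodes involved in $h_{v'w'}$ are $v'$, those in $R' = N(v') \cap N(w')$, and $w'$ if it is adjacent to $v'$. The node $v'$ is within distance one of all of them, and so is $w'$ if it is involved. Thus, $a, \bar a \in R'$ by (\ref{eq:lengths}). The set $R'$ lies on a sphere of squared diameter $4 - \ell'^2 \leq |a - \bar a|^2$. So, $a$ and $\bar a$ are antipodal on it, which means that $v' + w' = v + w$. By (\ref{eq:lengths}) for both pairs,
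\[
|v' - v|^2 + |v' - w|^2 = (\ell^2 + \ell'^2)/2 < 2.
\]
Since the minimum distance is one, $v' \in \{v, w\}$ and thus $\{v', w'\} = \{v, w\}$.

Now, (\ref{eq:local}) gives $\partial_a \partial_{\bar a} (h_{vw} + h_{wv}) = 0$. Set the variables in $R \setminus \{a, \bar a, b\}$ to zero. We obtain
\[
\alpha(x_v, x_w) \, \theta_{vb}^{(1 - 2x_v) x_b} + \beta(x_v, x_w) \, \theta_{wb}^{(1 - 2x_w) x_b} = 0,
\]
where $\alpha(x_v, x_w)$ is a non-zero multiple of $\kappa_{vw}(x_v)$, and $\beta(x_v, x_w)$ is a non-zero multiple of $\kappa_{wv}(x_w)$. One value of $\kappa_{vw}$ is non-zero. Then, so are both values of $\kappa_{wv}$, and then so are both values of $\kappa_{vw}$. Comparing $x_b = 0$ with $x_b = 1$ yields $\theta_{vb}^{1 - 2x_v} = \theta_{wb}^{1 - 2x_w}$ for all $x_v$ and $x_w$. Hence, $\theta_{vb} = \theta_{vb}^{-1}$, which contradicts $\theta_{vb} \neq 1$.
\end{proof}

Detailed balance says that $r_v(1|x^{v,0}) = o_v(x) \, r_v(0|x^{v,1})$. Changing any neighbor changes $o_v(x)$. So, on the lattices in the theorem, a node that ignores one of its neighbors never moves. This proves the conjecture of \citet{GB} for Bravais lattices.

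The three excluded lattices are true exceptions, as those authors showed. We recall why. Use spins $\sigma_v = \pm 1$, a common coupling $J$ and no external field. Let $P$ be $\{s\}$, $\{s, t\}$ or $\{s, t, s+t\}$, so that the neighbors of $v$ are $v \pm y$ with $y \in P$. Let $v$ flip at the rate $\prod_{y \in P} e^{-2J \sigma_v \sigma_{v-y}}$. Then,
\[
g_v = \prod_{y \in P} e^{-2J \sigma_v \sigma_{v+y}} - \prod_{y \in P} e^{-2J \sigma_v \sigma_{v-y}}.
\]
Every non-constant monomial in the first product is supported on two points or on a parallelogram. So, it is a translate of its reflection in the second product. Thus, $\sum_v g_v = 0$ on every large torus, and any weak limit of the torus measures is stationary.

\section{CAUSAL INTERPRETATION}\label{sec:causal}

We now return to UDAGs. Following \citet{Pena}, a UDAG $G$ has directed and undirected edges and no directed cycles. A pair of nodes may be joined by one edge of each type. The parents and the undirected neighbors of $v$ are $pa(v)$ and $ne(v)$. The moral graph $G^m$ joins $u$ and $v$ if they are adjacent in $G$ or if $u \ra w_1 - \cdots - w_k \la v$ is in $G$ for some $k \geq 1$.

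Two nodes are in the same component if each can be reached from the other along undirected edges and forward directed edges. Number the components $C_1, \ldots, C_t$ so that the edges between them point to higher indices. Let $bd(C_i)$ be the set of parents of $C_i$ outside $C_i$, and let $H_i = (G_{C_i})^m$. If $p$ is Markov with respect to $G$, then $p(x) = \prod_i p(x_{C_i} | x_{bd(C_i)})$, and each factor is Markov with respect to $H_i$ for every value of $x_{bd(C_i)}$ \citep[Theorem 5]{Pena}. We call $p$ regular if all these conditional distributions are regular. For LWF CGs, the sets $C_i$ are the chain components and $H_i = G_{C_i}$.

In a \emph{local dynamics on} $G$, the components reach their equilibria one after another, and the rates of $v \in C_i$ depend only on the variables in $v \cup pa(v) \cup ne(v) \cup bd(C_i)$. For each value of $x_{bd(C_i)}$, this is a local dynamics on $H_i$. We speak of a \emph{local sampler} if $r_v(\cdot | x)$ is a probability distribution that does not depend on $x_v$, i.e. if a uniformly chosen node is redrawn at each step. This is the random scan form of the process considered by \citet{Pena}, except that we allow arbitrary kernels. It cannot take the representation theorem of \citet{LR} beyond two-way edges.

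\begin{lemma}\label{lem:sampler}
Every distribution that is Markov with respect to $G$ is the equilibrium of a local sampler if and only if every edge of every $H_i$ is an undirected edge of $G$.
\end{lemma}

\begin{proof}
For the if part, use the Gibbs sampler. For the only if part, take an edge of $H_i$ that is not an undirected edge of $G$. One of its ends, say $v$, is not allowed to read the other end $u$. Let all the variables be independent except for the pair $u, v$. This distribution is Markov with respect to $G$. Choose it so that every value $c$ has $p(c | x_u) < 1/(q |C_i|)$ for some $x_u$. For a local sampler, Lemma \ref{lem:balance}(ii) becomes
\[
\sum_{w \in C_i} \frac{r_w(x_w | x)}{p(x_w | x_{-w})} = |C_i|.
\]
Since $r_v$ does not depend on $x_u$, it follows that $r_v(c | x) < 1/q$ for all $c$, which is a contradiction.
\end{proof}

The lemma only exhibits one distribution that one kind of process cannot produce. Rigidity gives much more, as it concerns every regular distribution and every local dynamics.

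\begin{theorem}\label{the:causal}
Let $G$ be a UDAG such that every $H_i$ is rigid, e.g. because it has no traps. If a local dynamics on $G$ has an equilibrium $p$ that is Markov with respect to $G$ and regular, then the following holds.
\begin{itemize}
\item[(i)] Every edge of every $H_i$ is an undirected edge of $G$. In particular, if $G$ has at most one edge between any two nodes, then it is a LWF CG.
\item[(ii)] The equilibrium after any intervention is
\[
\pi(x_{-S} \| x_S) = \prod_i p(x_{C_i \setminus S} \, | \, x_{C_i \cap S}, x_{bd(C_i)}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
For each value of $x_{bd(C_i)}$, the equilibrium of $C_i$ is $p(x_{C_i} | x_{bd(C_i)})$. So, all the nodes are balanced. By Lemma \ref{lem:reads}, the two ends of any edge of $H_i$ read each other. They cannot be parents of each other, and thus they are joined by an undirected edge. If $G$ has no double edges, then no directed edge lies within a component, and thus there are no semi-directed cycles. Part (ii) follows by applying Lemma \ref{lem:balance}(iii) to each component.
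\end{proof}

Part (ii) is the formula of \citet{LR}. So, for a LWF CG with rigid chain components, a regular equilibrium identifies all the causal effects within the class of all local dynamics. On the other hand, some UDAGs with semi-directed cycles do have an exact causal interpretation. In the absence of short cycles, it is all or nothing.

\begin{theorem}\label{the:dichotomy}
Let $G$ be a UDAG with at most one edge between any two nodes.
\begin{itemize}
\item[(i)] If $H_i$ is a cycle of length at least four whenever $G_{C_i}$ has a directed edge, then every distribution that is Markov with respect to $G$ is the equilibrium of a local dynamics on $G$.
\item[(ii)] If some $G_{C_i}$ has a directed edge, and $H_i$ is not a cycle and has no cycles shorter than five, then no regular such distribution is.
\end{itemize}
\end{theorem}

\begin{proof}
A directed edge of $G_{C_i}$ lies on a semi-directed cycle with at least three nodes. In case (i), this cycle is all of $H_i$, and each node is allowed to read its predecessor on it. Apply Theorem \ref{the:cycle} for each value of $x_{bd(C_i)}$, and use the Gibbs sampler in the components without directed edges. In case (ii), $H_i$ is neither a path nor a cycle, and thus it is rigid by Theorem \ref{the:girth}. By Lemma \ref{lem:reads}, the tail of the directed edge would have to read its head, which is not allowed.
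\end{proof}

\begin{figure}
\centering
\begin{tabular}{c@{\hspace{2cm}}c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (1.4,0) (B) {$B$};
\node at (2,-1) (C) {$C$};
\node at (0.7,-1.8) (D) {$D$};
\node at (-0.6,-1) (E) {$E$};
\path[->] (A) edge (B);
\path[-] (B) edge (C);
\path[-] (C) edge (D);
\path[-] (D) edge (E);
\path[-] (E) edge (A);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (1.4,0) (B) {$B$};
\node at (2,-1) (C) {$C$};
\node at (0.7,-1.8) (D) {$D$};
\node at (-0.6,-1) (E) {$E$};
\node at (3.3,-1) (F) {$F$};
\path[->] (A) edge (B);
\path[-] (B) edge (C);
\path[-] (C) edge (D);
\path[-] (D) edge (E);
\path[-] (E) edge (A);
\path[-] (C) edge (F);
\end{tikzpicture}
\end{tabular}
\caption{On the left, every Markov distribution is the equilibrium of a local dynamics. On the right, no regular one is.}\label{fig:example}
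\end{figure}

Figure \ref{fig:example} illustrates the two cases. Note also that the UDAG that \citet[Figure 2]{Pena} shows not to be Markov equivalent to any LWF CG has a single component with more than one node, namely $E \ra I - J \ra F - E$. So, it falls under case (i), and it has an exact causal interpretation.

\section{DISCUSSION}\label{sec:discussion}

We have shown that, on almost every graph, a local dynamics can have a regular Markov equilibrium only if each of its nodes is balanced. This frees the intervention formula for LWF CGs from the Gibbs sampler. It also confines one-way feed-back to special graphs, and we have constructed it on cycles.

Two of our assumptions cannot simply be dropped. The first is asynchrony. With a fixed order of updates, any Markov distribution on a tree is produced by one sweep from the root to the leaves. The second is that the variables have finitely many values. On a periodic grid of any dimension, let $K$ be a translation invariant nearest neighbor precision matrix, and let $A$ be the difference between a unit shift and its inverse. Since $A$ is antisymmetric and commutes with $K$, the local diffusion $dX = -(K + A) X \, dt + \sqrt{2} \, dW$ has the Gaussian equilibrium with precision $K$. However, its interventions differ from conditioning.

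We have not characterized all the rigid graphs. The absence of traps is sufficient but not necessary: The moral graph on the right of Figure \ref{fig:example} is rigid, although $\{A, B, D, E\}$ is a trap. Closing this gap is the main question that we leave open. It would also be useful to bound the causal effects on graphs that are not rigid, and to know whether Theorem \ref{the:lattice} extends to interactions of longer range.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{AMR}
E.~S. Allman, C.~Matias, and J.~A. Rhodes.
Identifiability of parameters in latent structure models with many observed variables.
\emph{The Annals of Statistics}, 37:3099--3132, 2009.

\bibitem[Boege et~al.(2025)]{Boege}
T.~Boege, M.~Drton, B.~Hollering, S.~Lumpp, P.~Misra, and D.~Schkoda.
Conditional independence in stationary distributions of diffusions.
\emph{Stochastic Processes and their Applications}, 184, 2025.

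\bibitem[Godr\`eche(2013)]{Godreche}
C.~Godr\`eche.
Rates for irreversible Gibbsian Ising models.
\emph{Journal of Statistical Mechanics}, P05011, 2013.

\bibitem[Godr\`eche and Bray(2009)]{GB}
C.~Godr\`eche and A.~J. Bray.
Nonequilibrium stationary states and phase transitions in directed Ising models.
\emph{Journal of Statistical Mechanics}, P12016, 2009.

\bibitem[Green(2002)]{Green}
P.~Green.
Contribution to the discussion on the paper by Lauritzen and Richardson.
\emph{Journal of the Royal Statistical Society B}, 64:348--361, 2002.

\bibitem[Kelly(1979)]{Kelly}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem[Kruskal(1977)]{Kruskal}
J.~B. Kruskal.
Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18:95--138, 1977.

\bibitem[K\"unsch(1984)]{Kunsch}
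H.~K\"unsch.
Non reversible stationary measures for infinite interacting particle systems.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 66:407--424, 1984.

\bibitem[Lauritzen(1996)]{Lauritzen}
S.~L. Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem[Lauritzen and Richardson(2002)]{LR}
S.~L. Lauritzen and T.~S. Richardson.
Chain graph models and their causal interpretations.
\emph{Journal of the Royal Statistical Society B}, 64:321--348, 2002.

\bibitem[Liggett(1985)]{Liggett}
T.~M. Liggett.
\emph{Interacting Particle Systems}.
Springer, 1985.

\bibitem[Ogburn et~al.(2020)]{Ogburn}
E.~L. Ogburn, I.~Shpitser, and Y.~Lee.
Causal inference, social networks and chain graphs.
\emph{Journal of the Royal Statistical Society A}, 183:1659--1676, 2020.

\bibitem[Pe\~na(2017)]{Pena}
J.~M. Pe\~na.
Unifying DAGs and UGs.
arXiv preprint, 2017.

\bibitem[Schmidt and Murphy(2009)]{SM}
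M.~Schmidt and K.~Murphy.
Modeling discrete interventional data using directed cyclic graphical models.
In \emph{Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence}, 2009.

\bibitem[Teh et~al.(2026)]{Teh}
K.~Z. Teh, K.~Sadeghi, and T.~Soo.
Interpretable causal graphical models for equilibrium systems with confounding.
arXiv:2603.24859, 2026.

\end{thebibliography}

\end{document}
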